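# The Price of Scalable Stability Analysis under Uncertain Timing: A Two-Thirds Law for Integrator Plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** When every sensor and actuator of a digital control loop has its own timing uncertainty, the stability tests that scale to many channels are pessimistic. We ask how much of this pessimism is unavoidable. For integrator plants $\dot x=Bu$, $y=Cx$ with a linear controller and equal, symmetric timing windows, the answer is a power law in the nominal spectral radius $\rho_0$. A polynomial-time test certifies at least the fraction $(1-\rho_0)^{2/3}/\mathrm{poly}(n)$ of the largest window that admits a Common Quadratic Lyapunov Function, where $n$ bounds the number of states and channels. Unless P = NP, no polynomial-time test achieves a smaller exponent. In particular, it is NP-hard to distinguish loops that tolerate every timing deviation below half a period from loops that are destabilized by an exponentially small, constant skew between two clocks.

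**Keywords:** Sampled-Data Systems, Jitter, Common Quadratic Lyapunov Function, Small-Gain Theorem, Computational Complexity

## 1 Introduction

On a real computing platform, sensors are read and actuators are written somewhere in a window around the intended instant. The scheduler benefits from wide windows, so the control engineer is asked for the widest one that preserves stability. With many independently timed channels, this is a robustness problem in many parameters.

Gaukler, Roppenecker and Ulbrich [GRU20] showed that the transition matrix of such a loop is a sum of terms, each involving at most one sensor and one actuator. They bound these terms separately, and so accept pessimism in return for scalability. This raises a question that, to our knowledge, has not been asked: *what fraction of the admissible window can any scalable test be guaranteed to certify?*

We answer it for integrator plants, the usual linearized model of the angular rate control studied in [GRU20]. Unless P = NP, not even a fraction exponentially small in the dimension can be guaranteed. A guarantee does exist in terms of the nominal stability reserve $1-\rho_0$, and its optimal exponent is $2/3$. The negative results also apply to every method for a larger class of plants.

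## 2 Related Work

Methods for aperiodic sampling are surveyed in [Het+17]. Small-gain conditions for jitter are given in [Cer12] and recently in [SL26], and integral quadratic constraints for asynchronous links in [CKF19]. Individually timed channels are treated in [GRU20] and [Tho+21]. These works give sufficient conditions. They do not bound the ratio between the certified and the admissible window.

Many robust stability problems are NP-hard [PR93, Nem93], including those with several constant uncertain delays [TÖ96]. The use of Max-Cut for this purpose goes back to [PR93]. The closest negative result is due to Fu [Fu97]: the real structured singular value cannot be approximated efficiently, even within exponential factors, unless P = NP. That result concerns constant parameters with a freely chosen structure. Here the parameters vary in time, and their structure is dictated by sampling.

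The closest positive result is the matrix cube theorem [BN02]. For a transition matrix that is affine in interval parameters with rank-one coefficients, it approximates the quadratic stability margin within the factor $\pi/2$. Our model has this form except for the sensor-actuator terms found in [GRU20]. These terms therefore cause the gap established below.

The test that attains our bound is a classical scaled small-gain test. Our contributions are its guarantee and the matching lower bound.

## 3 Problem Statement

**System Model:** We use the model of [GRU20] with $A_{\mathrm p}=0$. The plant and controller are

$$\dot x_{\mathrm p}=B_{\mathrm p}u,\quad y=C_{\mathrm p}x_{\mathrm p},\qquad x_{\mathrm d,k+1}=A_{\mathrm d}x_{\mathrm d,k}+B_{\mathrm d}y_k,\quad u_k=C_{\mathrm d}x_{\mathrm d,k},$$

with $m$ actuators and $p$ sensors. Time is scaled so that the period is $2$. In period $k$, actuator $i$ takes its new value at time $2k+s_i$, sensor $j$ is read at time $2k+t_j$, and the controller is updated at time $2k+1$. The offsets lie in $[-\delta,\delta]$ with $\delta<1$ and may change arbitrarily between periods.

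**Formalization:** Let $x=(x_{\mathrm p},x_{\mathrm d},u)\in\mathbb R^n$ be the state just after a controller update. One period later it is $x^+=A(t,s)x$. Put

$$\mathcal A_\delta:=\{A(t,s): |t_j|,|s_i|\le\delta\},\qquad A_0:=A(0,0).$$

We assume that the spectral radius $\rho_0$ of $A_0$ is less than $1$.

The state in [GRU20] also contains a measurement buffer, which is overwritten before it is read. Omitting it affects neither stability nor the existence of a quadratic Lyapunov function. To pass between the two models, add a small multiple of the squared norm of the buffer, or minimize over the buffer.

**Definition 3.1.** The *jitter margin* $\delta_*$ is the supremum of all $\delta<1$ for which products of matrices from $\mathcal A_\delta$ decay uniformly exponentially. The *quadratic jitter margin* $\delta_Q$ is the supremum of all $\delta<1$ for which $\mathcal A_\delta$ has a Common Quadratic Lyapunov Function (CQLF), that is, a matrix $P\succ0$ with $A^\top PA\prec P$ for all $A\in\mathcal A_\delta$.

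Thus $0<\delta_Q\le\delta_*\le1$, and the value $1$ corresponds to half a period.

**Goal:** A *margin test* is an algorithm that reads the rational matrices of a loop and returns a rational number $\hat\delta\le\delta_*$. It may use any kind of stability argument. We seek the best lower bound on $\hat\delta/\delta_Q$ that a polynomial-time margin test can guarantee.

## 4 Preliminaries and Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, $\rho\{\cdot\}$ for the spectral radius and ${}^*$ for conjugate transposition. The all-ones vector is $\mathbf 1$, and $\circ$ is the entrywise product. The letters $c,C$ denote positive absolute constants that may change between formulas. For a symmetric matrix $H=(h_{ji})$ and an index set $J$, let

$$\operatorname{cut}_H(J):=\sum_{i\in J,\ j\notin J}h_{ji}.$$

We use two standard results.

**Bounded real lemma** [ZDG96, Ch. 21]. Suppose that $\rho\{A_0\}<1$ and $\|G^\top(zI-A_0)^{-1}F\|<1$ for all $|z|=1$. Then some positive definite quadratic form $V$ satisfies

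$$V(A_0x+Fw)-V(x)<|w|^2-|G^\top x|^2\quad\text{for all }(x,w)\ne0.$$

**Max-Cut** [GJS76]. Given a simple graph with $\nu$ vertices and an integer $1\le k\le\nu^2$, it is NP-complete to decide whether some cut has at least $k$ edges.

## 5 Approach

This section states the results. The details follow in Sections 6 to 8.

**Decomposition (Section 6):** For integrator plants, the decomposition of [GRU20] can be arranged as follows.

**Lemma 5.1.** There are matrices $U_i,Y_j,W_{ji}$ of rank at most one such that

$$A(t,s)=A_0+\sum_i s_iU_i+\sum_jt_jY_j+\sum_{i,j}\tfrac12|t_j-s_i|\,W_{ji}.\tag{1}$$

*Proof.* See Section 6. ∎

**Guaranteed Margin (Section 7):** List the nonzero matrices among the $U_i,Y_j,W_{ji}$ as $X_k=f_kg_k^\top$. There are at most $L:=m+p+mp$ of them. Define

$$\Gamma_{kl}:=\max_{|z|=1}\big|g_k^\top(zI-A_0)^{-1}f_l\big|,\qquad \delta_\Gamma:=\min\{1,\,1/\rho\{\Gamma\}\}.$$

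The value $\delta_\Gamma$ does not depend on the state coordinates. It does not depend on the factorizations either, since changing them transforms $\Gamma$ by a diagonal similarity.

**Theorem 5.2 (Guarantee).** Every loop of Section 3 satisfies

$$\frac cL\Big(\frac{1-\rho_0}{n}\Big)^{2/3}\delta_Q\;\le\;\delta_\Gamma\;\le\;\delta_Q .$$

For rational data, a number $\hat\delta\in[\delta_\Gamma/4,\delta_\Gamma]$ can be computed in polynomial time.

*Proof.* See Section 7. ∎

**Lower Bound (Section 8):** Suppose that the channels follow one of two clocks. Then the last sum in (1) runs over the sensor-actuator pairs with different clocks, so it is a cut function. We build a loop whose stability is decided by the sign of a cut.

**Theorem 5.3 (All or nothing).** There is a polynomial $\pi$ with the following property. Take a Max-Cut instance with $\nu$ vertices and threshold $k$, put $d:=\nu+2$, and let $0<\eta\le1/\pi(d)$ be rational. In polynomial time one can construct a loop of Section 3 with $m=p=d$, $n=3d+3$ and $\rho_0=1-\eta^3$ such that:

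1. If no cut has $k$ or more edges, then $\delta_Q=\delta_*=1$.
2. Otherwise $\delta_*\le\pi(d)\eta^2$. Instability occurs for a constant timing with $t=s$ whose offsets take only two values.

*Proof.* See Section 8. ∎

**Corollary 5.4 (Optimality of the exponent).** Fix $0\le a<2/3$ and $b\in\mathbb N$. Unless P = NP, no polynomial-time margin test satisfies

$$\hat\delta\ge2^{-(n+p)^b}(1-\rho_0)^a\,\delta_Q$$

for all loops of Section 3. In particular, neither $\delta_*$ nor $\delta_Q$ can then be approximated within the factor $2^{(n+p)^b}$ in polynomial time.

*Proof.* Since $3a<2$, we can choose $\eta=2^{-\ell}\le1/\pi(d)$, with $\ell$ polynomial in $d$, such that $\pi(d)\eta^2<2^{-(n+p)^b}\eta^{3a}$. The test returns $\hat\delta>\pi(d)\eta^2$ in case 1 of Theorem 5.3, and $\hat\delta\le\delta_*\le\pi(d)\eta^2$ in case 2. It therefore decides Max-Cut. An approximation of either margin, divided by its approximation factor, would be such a test with $a=0$ and a larger $b$. ∎

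**Remark 5.5.** The hard loops have a small nominal stability reserve. Theorem 5.2 shows that this is necessary: if $\rho_0$ is bounded away from $1$, then $\delta_Q$ can be approximated within a polynomial factor.

## 6 Decomposition

Let $H:=C_{\mathrm p}B_{\mathrm p}=(h_{ji})$, and let $b_i$ be the $i$-th column of $B_{\mathrm p}$. The new input is $u^+=C_{\mathrm d}x_{\mathrm d}$. Put

$$\bar u:=\tfrac12(u^++u),\qquad v:=\tfrac12(u^+-u).$$

Both are linear functions of $x$ that do not depend on the timing.

**Proof of Lemma 5.1:** At offset $\theta\in[-1,1]$ within a period, the plant state is

$$x_{\mathrm p}+(\theta+1)B_{\mathrm p}u+2\sum_i\max\{\theta-s_i,0\}\,b_iv_i.$$

Using $2\max\{r,0\}=r+|r|$, we obtain

$$x_{\mathrm p}^+=x_{\mathrm p}+2B_{\mathrm p}(\bar u-s\circ v),\tag{2}$$

$$y_j=(C_{\mathrm p}x_{\mathrm p}+Hu)_j+t_j(H\bar u)_j+\sum_ih_{ji}\big(|t_j-s_i|-s_i\big)v_i.\tag{3}$$

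With $b_{\mathrm d,j}$ the $j$-th column of $B_{\mathrm d}$, this is (1) for

$$U_ix=-v_i\,(2b_i,\,B_{\mathrm d}C_{\mathrm p}b_i,\,0),\quad Y_jx=(H\bar u)_j\,(0,b_{\mathrm d,j},0),\quad W_{ji}x=2h_{ji}v_i\,(0,b_{\mathrm d,j},0).\qquad∎$$

A *corner* is a timing whose offsets all equal $\pm\delta$. The next lemma uses the threshold rounding that defines the Lovász extension [Lov83].

**Lemma 6.1 (Corners).** Every timing in the window has a random rounding to a corner that preserves the means of all offsets and of all distances between offsets. Hence $\mathcal A_\delta$ lies in the convex hull of its $2^{m+p}$ corner matrices.

*Proof.* Draw one $\theta$ uniformly from $[-\delta,\delta]$ and replace each offset $r$ by $\delta\operatorname{sign}(r-\theta)$, which has mean $r$. Two offsets $r,r'$ are rounded differently with probability $|r-r'|/(2\delta)$, and are then at distance $2\delta$. The second claim follows from (1). ∎

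The existence of a CQLF is therefore equivalent to a finite, but exponentially large, system of linear matrix inequalities. The proof of Theorem 5.2 needs only a few members of the convex hull.

**Lemma 6.2 (Special timings).** Define $Nx:=(\delta B_{\mathrm p}u,0,0)$ and

$$S:=A_0N-NA_0,\qquad K:=N(A_0-I),\qquad \bar A:=A_0+\tfrac12(A_0-I)K.$$

Then $SN=KN=0$. The matrices $A_0\pm S$, $A_0-K$, $\bar A$ and $\bar A\pm\frac\delta2X_k$ lie in the convex hull of $\mathcal A_\delta$.

*Proof.* We have $A_0(w,0,0)=(w,B_{\mathrm d}C_{\mathrm p}w,0)$. This gives $N^2=NA_0N=0$, hence $SN=KN=0$. It also gives

$$Sx=\delta(-2B_{\mathrm p}v,\,B_{\mathrm d}Hu,\,0),\qquad Kx=\delta(2B_{\mathrm p}v,0,0),\qquad (A_0-I)K=\delta\sum_{i,j}W_{ji}.$$

By (2) and (3), $A_0\pm S=A(\pm\delta\mathbf 1,\pm\delta\mathbf 1)$ and $A_0-K=A(0,\delta\mathbf 1)$.

For sign vectors $\tau,\sigma$ we have $|\tau_j-\sigma_i|=1-\tau_j\sigma_i$, so

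$$A(\delta\tau,\delta\sigma)=\bar A+\delta\sum_i\sigma_iU_i+\delta\sum_j\tau_jY_j-\frac\delta2\sum_{i,j}\tau_j\sigma_iW_{ji}.$$

The mean over independent uniform signs is $\bar A$. Conditioning on one of $\sigma_i$, $\tau_j$ or $\tau_j\sigma_i$ yields $\bar A\pm\delta U_i$, $\bar A\pm\delta Y_j$ or $\bar A\pm\frac\delta2W_{ji}$. Convexity completes the proof. ∎

## 7 Guaranteed Margin by Small Gain

### 7.1 Validity and Computation

Let $0<\delta<\delta_\Gamma$. Enlarge $\Gamma$ slightly to a positive matrix $\Gamma'$ with $\delta\rho\{\Gamma'\}<1$. A diagonal similarity makes the left and right Perron vectors of $\Gamma'$ equal, and then its norm equals its spectral radius. After rescaling the factors $f_k,g_k$, we may thus assume $\delta\|\Gamma\|<1$.

The bounded real lemma now applies to the matrices $F$ and $G$ with columns $f_k$ and $\delta g_k$. By (1), $A(t,s)x=A_0x+Fw$ with $|w|\le|G^\top x|$. So $V$ is a CQLF, which proves $\delta_\Gamma\le\delta_Q$.

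For rational data and factors, $\Gamma_{kl}^2$ is the maximum over $[-1,1]$ of a rational function of $\operatorname{Re}z$ whose coefficients are computable in polynomial time. This maximum is an algebraic number of polynomial degree and bit size. Bisection with Sturm sequences therefore gives, in polynomial time, a rational matrix $\tilde\Gamma$ with $\Gamma\le\tilde\Gamma\le2\Gamma$ entrywise.

Return the largest $\hat\delta\in\{\frac12,\frac14,\dots\}$ with $\hat\delta\rho\{\tilde\Gamma\}<1$. This inequality holds exactly when the leading principal minors of $I-\hat\delta\tilde\Gamma$ are positive. The result lies in $[\delta_\Gamma/4,\delta_\Gamma]$.

### 7.2 Balancing the Summands

It remains to bound $\delta_\Gamma$ from below. Fix $0<\delta<\delta_Q$ and choose coordinates in which $P=I$ is a CQLF. Then $A_0$ and all members of the convex hull listed in Lemma 6.2 have norm less than $1$. In particular, $\|K\|\le2$, and

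$$\mathcal Q(x,y):=|x|^2+|y|^2-2\operatorname{Re}\,y^*\bar Ax$$

is positive definite.

**Lemma 7.1.** There are factorizations $\frac\delta2X_k=\tilde f_k\tilde g_k^\top$ such that $|\tilde f_k|\le1$ and

$$|\tilde f_k^\top y|^2\le\mathcal Q(x,y),\qquad|\tilde g_k^\top x|^2\le\mathcal Q(x,y)\qquad\text{for all }x,y\in\mathbb C^n.$$

*Proof.* Take any real factorization $fg^\top$ of $\frac\delta2X_k$. From $\|\bar A\pm fg^\top\|\le1$ we get

$$2|f^\top y|\,|g^\top x|\le\mathcal Q(x,y)\quad\text{for real }x,y.$$

Represent the two linear functionals by vectors $\phi_1,\phi_2\in\mathbb R^{2n}$ in the inner product defined by $\mathcal Q$. Rescale $f$ and $g$ reciprocally so that both vectors have the same length $\ell$.

Put $\kappa:=\ell^2+|\langle\phi_1,\phi_2\rangle|$. At the vector $\phi_1\pm\phi_2$, with the sign of $\langle\phi_1,\phi_2\rangle$, the inequality reads $2\kappa^2\le2\kappa$. Hence $\ell\le1$, which proves both bounds for real vectors. For complex vectors, add the bounds for the real and imaginary parts. The choice $(x,y)=(0,f)$ gives $|f|\le1$. ∎

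### 7.3 Resolvent Estimate

Contractivity of $A_0$ alone bounds its resolvent by $1/\epsilon$ at distance $\epsilon$ outside the unit circle. The special timings improve the exponent in the directions that matter.

**Lemma 7.2.** Let $f=\tilde f_l$, $g=\tilde g_k$, $0<\epsilon\le1$ and $|z|=1+\epsilon$. Then

$$|g^\top(zI-A_0)^{-1}f|\le C\epsilon^{-2/3}.$$

*Proof.* Write $z=(1+\epsilon)\omega$. For a real matrix $M$, define the Hermitian form

$$q_M(a):=\operatorname{Re}\big(\bar\omega\,a^*(zI-M)a\big),$$

and let $q:=q_{A_0}$. If $\|M\|\le1$, then $q_M(a)\ge\epsilon|a|^2$. Put

$$x:=(zI-A_0)^{-1}f,\quad x':=(A_0-I)x,\quad w:=Nx'=Kx,\quad E:=q(x)+|x|\,|w|.$$

*Step 1: Reduction to $E$.* The definitions of $K$ and $\bar A$ give $q_{A_0-K}(x)\le E$ and $q_{\bar A}(x)\le E$. Therefore $\mathcal Q(x,\omega x)\le2q_{\bar A}(x)\le2E$. Since $q(x)=\operatorname{Re}(\bar\omega x^*f)$, Lemma 7.1 yields

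$$|g^\top x|\le\sqrt{2E},\qquad \epsilon|x|^2\le q(x)\le\sqrt{2E}.\tag{4}$$

It suffices to show $E\le C\epsilon^{-4/3}$, so we may assume $E\ge1$.

*Step 2: A Cauchy–Schwarz bound.* Let $Z$ be real with $\|A_0+Z\|\le1$ and $Zw=0$. Then $q_{A_0+Z}(w)=q(w)$. The sesquilinear forms belonging to $q$ and $q_{A_0+Z}$ differ at $(w,a)$ by

$$\tfrac12\big(\bar\omega\,w^*Za+\omega\,(Zw)^*a\big)=\tfrac12\bar\omega\,w^*Za.$$

Applying the Cauchy–Schwarz inequality to each form gives

$$|w^*Za|\le2\sqrt{q(w)}\,\Big(\sqrt{q(a)}+\sqrt{q_{A_0+Z}(a)}\Big).\tag{5}$$

By Lemma 6.2, this applies to $Z=-K$ and to $Z=\pm S$.

*Step 3: Late actuators.* Taking $Z=-K$ and $a=x$ in (5) gives

$$|w|^4\le16\,q(w)\,E.\tag{6}$$

*Step 4: Synchronous shifts.* Since $q_{A_0+S}+q_{A_0-S}=2q$, one of the two signs satisfies $q_{A_0\pm S}(x')\le q(x')$. Thus (5) gives $|w^*Sx'|\le4\sqrt{q(w)q(x')}$.

The identity $(zI-A_0)N=N(zI-A_0)-S$ shows that $(zI-A_0)w=Kf-Sx'$. Consequently,

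$$q(w)\le2|w|+4\sqrt{q(w)q(x')}\le2|w|+\tfrac12q(w)+8q(x').$$

Moreover, $x'=(z-1)x-f$ with $|z-1|\le3$ and $q(f)\le3$, so $q(x')\le18q(x)+6$. Together with (4) and $E\ge1$, this gives

$$q(w)\le C\big(|w|+\sqrt E\big).\tag{7}$$

*Step 5: Combination.* By (6) and (7), $|w|^4\le C(|w|E+E^{3/2})$. Hence

$$|w|\le C\max\{E^{1/3},E^{3/8}\}=CE^{3/8}.$$

By (4), $|x|\le C\epsilon^{-1/2}E^{1/4}$. Inserting both bounds into the definition of $E$ yields $E\le C\epsilon^{-1/2}E^{5/8}$, that is, $E\le C\epsilon^{-4/3}$. ∎

### 7.4 Proof of Theorem 5.2

We move the estimate to the unit circle by the classical Bernstein–Walsh argument. Let $\epsilon:=(1-\rho_0)/n$ and $r:=1+\epsilon$. With the eigenvalues $z_1,\dots,z_n$ of $A_0$, define

$$\mathcal B(z):=\prod_{i=1}^n\frac{r(z-z_i)}{r^2-\bar z_iz}.$$

The function $\mathcal B(z)\,\tilde g_k^\top(zI-A_0)^{-1}\tilde f_l$ is analytic on $|z|\le r$, and $|\mathcal B|=1$ on $|z|=r$. By Lemma 7.2 and the maximum principle, this function is bounded by $C\epsilon^{-2/3}$ on the disk.

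On $|z|=1$ we have $|r^2-\bar z_iz|\le3\epsilon+|z-z_i|$ and $|z-z_i|\ge n\epsilon$. So $1/|\mathcal B(z)|\le(1+3/n)^n\le\mathrm e^3$.

It follows that $\frac\delta2\Gamma$ is diagonally similar to a nonnegative matrix whose entries are at most $C\epsilon^{-2/3}$. Therefore $\delta\rho\{\Gamma\}\le CL\epsilon^{-2/3}$. Letting $\delta\to\delta_Q$ proves the lower bound. The remaining claims were shown in Section 7.1. ∎

## 8 Construction of Hard Loops

The controller below has a lightly damped mode at the Nyquist frequency, coupled to the plant with a strength of order $\eta$. Informally, a skew of size $\delta$ changes the damping of this mode by about $\eta\delta$ times a cut value. Jitter common to all channels costs only about $\eta^3$. A nominal damping of $\eta^3$ thus absorbs all common jitter, but is overcome by a skew of order $\eta^2$ along a negative cut.

### 8.1 Plant and Controller

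Let $H\in\mathbb R^{d\times d}$ satisfy

$$H=H^\top,\qquad H\mathbf 1=\mathbf 1,\qquad\sum_{i\ne j}|h_{ji}|\le\tfrac18\ \text{ for every }j.\tag{8}$$

Then $h_{jj}\ge\frac78$, and Gershgorin's theorem gives $\frac34I\preceq H\preceq\frac54I$. The plant is $\dot x_{\mathrm p}=Hu$, $y=x_{\mathrm p}$.

Choose $0<\eta\le\beta\le\frac14$ and put

$$\gamma:=\beta^2\eta,\qquad\lambda_1:=1-\eta^3,\qquad\lambda_2:=1-\eta.$$

The controller has states $\hat y\in\mathbb R^d$ and $r,\alpha_1,\alpha_2\in\mathbb R$, and does not depend on $H$:

$$\begin{aligned}u^+&=(\alpha_1-\alpha_2)\mathbf 1-\eta^3\hat y,&\hat y^+&=y,\\ \alpha_l^+&=-\lambda_l\alpha_l+\gamma\lambda_l(\mathbf 1^\top y-r),\qquad&r^+&=\mathbf 1^\top(y+2u^+).\end{aligned}\tag{9}$$

As in the Youla parametrization, the states $\alpha_l$ are driven by a prediction error. Finally, define

$$\Phi(t,s):=\sum_{i,j}h_{ji}|t_j-s_i|.$$

**Theorem 8.1.** There is a choice $\beta=1/\pi_0(d)$, with $\pi_0$ a fixed integer polynomial, such that the following holds for every $H$ satisfying (8) and every $0<\eta\le\beta$.

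1. The nominal spectral radius is $\rho_0=1-\eta^3$.
2. The matrices $A(t,s)$ with $t,s\in[-1,1]^d$ and $\Phi(s,s)\ge0$ have a CQLF.
3. Let $\mu>0$, $\operatorname{cut}_H(J)\le-\mu$ and $\eta^2/(\beta^2\mu)\le\delta\le\mu/(3d)$. If $s$ equals $\delta$ on $J$ and $-\delta$ elsewhere, then $\rho\{A(s,s)\}>1$.

The proof occupies Sections 8.2 to 8.4.

### 8.2 Change of Coordinates

Put

$$\psi:=t^\top H\bar u+\sum_{i,j}h_{ji}|t_j-s_i|v_i,\qquad\chi:=s^\top v,\qquad o:=r-\mathbf 1^\top(x_{\mathrm p}+u).$$

Summing the components of (2) and (3), and using $\mathbf 1^\top H=\mathbf 1^\top$, gives

$$\mathbf 1^\top x_{\mathrm p}^+=\mathbf 1^\top(x_{\mathrm p}+u+u^+)-2\chi,\qquad \mathbf 1^\top y=\mathbf 1^\top(x_{\mathrm p}+u)+\psi-\chi.$$

Hence $\mathbf 1^\top y-r=\psi-\chi-o$ and $o^+=\psi+\chi$. Now define

$$\zeta_l:=\alpha_l+\gamma o,\qquad \xi:=\eta^3x_{\mathrm p},\qquad e:=u+(\zeta_1-\zeta_2)\mathbf 1+\xi,\qquad\tilde e:=\eta^3(\hat y-x_{\mathrm p}).$$

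The map $x\mapsto(\zeta_1,\zeta_2,\xi,e,\tilde e,o)$ is invertible and does not depend on the timing. Substitution into (2) and (9) yields

$$\bar u=-\xi+\tfrac12(e-\tilde e),\qquad v=(\zeta_1-\zeta_2)\mathbf 1-\tfrac12(e+\tilde e),\tag{10}$$

and

$$\begin{aligned}\zeta_l^++\zeta_l&=(1-\lambda_l)\zeta_l+2\gamma\psi-\gamma(1-\lambda_l)(\psi-\chi),\\ \xi^+-\xi&=2\eta^3H(\bar u-s\circ v),\\ e^+&=-\tilde e+\big[(\zeta_1^++\zeta_1)-(\zeta_2^++\zeta_2)\big]\mathbf 1+(\xi^+-\xi),\\ \tilde e^+&=\eta^3(y-x_{\mathrm p}^+).\end{aligned}\tag{11}$$

By (2) and (3), $y-x_{\mathrm p}^+$ is linear in $\bar u$ and $v$. Thus $o$ occurs on no right-hand side, and (11) is a closed subsystem.

### 8.3 Increments of Four Quadratic Forms

Fix $t,s\in[-1,1]^d$ and write $\Phi=\Phi(t,s)$. Define

$$V_1:=\zeta_1^2,\qquad V_2:=\zeta_2^2,\qquad V_3:=\frac{\gamma}{\eta^3}|\xi|^2,\qquad V_4:=\frac{\beta^2}\eta\big(|e|^2+2|\tilde e|^2\big),$$

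$$\mathcal D:=(\eta^3+\gamma|\Phi|)\zeta_1^2+\eta\zeta_2^2+\gamma|\xi|^2+\frac{\beta^2}\eta\big(|e|^2+|\tilde e|^2\big).$$

In this subsection, $O(X)$ denotes a quantity of norm at most $Cd^{C}X$. The constant does not depend on $H$, $\beta$, $\eta$, the timing or the state. For example, $\Phi=O(1)$.

**Lemma 8.2.** The increments $\Delta V_l:=V_l^+-V_l$ satisfy

$$\begin{aligned}\Delta V_1&=-2\eta^3\zeta_1^2-4\gamma\Phi\zeta_1^2+4\gamma\zeta_1t^\top H\xi+O(\beta\mathcal D),\\ \Delta V_2&=-2\eta\zeta_2^2+O(\beta\mathcal D),\\ \Delta V_3&=-4\gamma\xi^\top H\xi-4\gamma\zeta_1s^\top H\xi+O(\beta\mathcal D),\\ \Delta V_4&=-\beta^2\eta^{-1}\big(|e|^2+|\tilde e|^2\big)+O(\beta\mathcal D).\end{aligned}$$

*Proof.* By homogeneity, assume $\mathcal D=1$. Then

$$|\zeta_1|\le\eta^{-3/2},\quad|\zeta_2|\le\eta^{-1/2},\quad|\xi|,\ \sqrt{|\Phi|}\,|\zeta_1|\le\beta^{-1}\eta^{-1/2},\quad|e|,|\tilde e|\le\beta^{-1}\eta^{1/2}.$$

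Since $\eta\le\beta$, (10) shows that $\bar u$, $v$, $\psi$, $\chi$ and $y-x_{\mathrm p}^+$ are all $O(\eta^{-3/2})$. More precisely,

$$\psi=\Phi\zeta_1-t^\top H\xi-\Phi\zeta_2+O(\beta^{-1}\eta^{1/2}),\qquad\text{so}\quad\gamma\psi=O(\beta\eta^{1/2}).\tag{12}$$

The first line of (11) now gives

$$\zeta_1^++\zeta_1=\eta^3\zeta_1+2\gamma\psi+O(\eta^{5/2}),\qquad\zeta_2^++\zeta_2=\eta\zeta_2+O(\beta\eta^{1/2}).$$

Both sums are $O(\eta^{1/2})$, so their squares are $O(\beta)$.

*The forms $V_1$ and $V_2$.* Use $\Delta V_l=-2\zeta_l(\zeta_l^++\zeta_l)+(\zeta_l^++\zeta_l)^2$. This proves the formula for $\Delta V_2$ and shows that

$$\Delta V_1=-2\eta^3\zeta_1^2-4\gamma\zeta_1\psi+O(\beta).$$

Insert (12). Its last two terms contribute $\gamma\Phi\zeta_1\zeta_2=O(\beta)$ and $\gamma\zeta_1\,O(\beta^{-1}\eta^{1/2})=O(\beta)$, which proves the formula for $\Delta V_1$.

*The form $V_3$.* By (11),

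$$\Delta V_3=4\gamma\,\xi^\top H(\bar u-s\circ v)+4\gamma\eta^3|H(\bar u-s\circ v)|^2.$$

The last term is $O(\gamma)$. By (10), $\bar u-s\circ v=-\xi-\zeta_1s+O(\eta^{-1/2})$. The formula follows because $\gamma|\xi|\eta^{-1/2}\le\beta$.

*The form $V_4$.* By (11), $\tilde e^+=O(\eta^{3/2})$ and $e^+=-\tilde e+O(\eta^{1/2})$. Hence $V_4^+=\beta^2\eta^{-1}|\tilde e|^2+O(\beta)$. ∎

We now fix $\beta=1/\pi_0(d)\le\frac14$ so small that the absolute values of the four error terms sum to at most $\mathcal D/8$.

### 8.4 Proof of Theorem 8.1

*Part 1.* For $t=s=0$ we have $\psi=\chi=0$, so $\zeta_l^+=-\lambda_l\zeta_l$ and $o^+=0$. The measurement $y=x_{\mathrm p}+Hu$ obeys $y^+=y+2Hu^+$. In the coordinates $(\zeta_1,\zeta_2,y,\hat y,u,o)$, the matrix $A_0$ is block triangular. Its eigenvalues are $-\lambda_1$, $-\lambda_2$, zero, and the roots of

$$z(1-z)=2\eta^3h,$$

where $h\in[\frac34,\frac54]$ runs through the eigenvalues of $H$. Since $8\eta^3h<1$, these roots lie in $(0,1)$, and they satisfy $1-z\ge2\eta^3h>\eta^3$. Hence $\rho_0=\lambda_1$.

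*Part 2.* Suppose $\Phi(s,s)\ge0$. The triangle inequality and (8) give

$$\Phi\ge\Phi(s,s)+\sum_j\Big(h_{jj}-\sum_{i\ne j}|h_{ji}|\Big)|t_j-s_j|\ge\tfrac34\sum_j|t_j-s_j|.$$

As $|t_j-s_j|\le2$, it follows that

$$(t-s)^\top H(t-s)\le\tfrac52\sum_j|t_j-s_j|\le\tfrac{10}3\Phi\le\big(\tfrac{11}6\big)^2\Phi.$$

By the Cauchy–Schwarz inequality,

$$|\zeta_1(t-s)^\top H\xi|\le\tfrac{11}{12}\big(\Phi\zeta_1^2+\xi^\top H\xi\big).$$

Let $V:=V_1+V_2+V_3+V_4$. In Lemma 8.2, the terms of $\Delta V$ that contain $\gamma$ add up to

$$-4\gamma\big[\Phi\zeta_1^2-\zeta_1(t-s)^\top H\xi+\xi^\top H\xi\big]\le-\tfrac13\gamma\Phi\zeta_1^2-\tfrac14\gamma|\xi|^2.$$

Therefore $\Delta V\le-\mathcal D/4+\mathcal D/8=-\mathcal D/8$.

Finally, $(o^+)^2=(\psi+\chi)^2$ is bounded by a multiple of $\mathcal D$, uniformly in the timing. For small $\kappa>0$, the form $V+\kappa o^2$ is thus a CQLF on the full state space.

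*Part 3.* For $t=s$ as stated, $\Phi=4\delta\operatorname{cut}_H(J)\le-4\delta\mu$. The two bounds on $\delta$ imply

$$\gamma|\Phi|\ge4\eta^3,\qquad 8s^\top Hs\le10d\delta^2\le|\Phi|.$$

The second of these gives

$$8|\zeta_1s^\top H\xi|\le8\zeta_1^2\,s^\top Hs+2\xi^\top H\xi\le|\Phi|\zeta_1^2+2\xi^\top H\xi.$$

For the indefinite form $V_-:=V_1-V_2-V_3-V_4$, Lemma 8.2 now yields

$$\Delta V_-\ge(3\gamma|\Phi|-2\eta^3)\zeta_1^2+2\eta\zeta_2^2+2\gamma\xi^\top H\xi+\frac{\beta^2}{\eta}\big(|e|^2+|\tilde e|^2\big)-\frac{\mathcal D}8\ge\frac78\mathcal D.$$

Since $\mathcal D\ge\eta^3V_-$, we obtain $V_-^+\ge(1+\frac78\eta^3)V_-$. Every solution that starts with $V_->0$ grows exponentially. ∎

### 8.5 Proof of Theorem 5.3

Detecting a negative cut is a known hard problem (see [DL97] for background). We include a reduction that ensures (8).

Give each edge of the graph the weight $-1$. Add two terminals, join each of them to every original vertex with weight $\nu$, and join them to each other with weight $k-1-\nu^2$. There are two kinds of cuts:

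- If the terminals are on one side and a set $J$ of original vertices is on the other, the weight is at least $2\nu|J|-\nu|J|\ge0$.
- If the terminals are separated, the weight is $k-1$ minus the number of original edges that are cut.

So all cuts are nonnegative in case 1 of the theorem, and some cut has weight at most $-1$ in case 2.

The absolute weights at each vertex sum to at most $3d^2$. Multiply them by $\mu:=1/(24d^2)$ to obtain the off-diagonal entries of $H$, and choose the diagonal so that $H\mathbf 1=\mathbf 1$. Then (8) holds. Put $\pi(d):=3d/(\beta\mu)^2$ and use the controller (9). Since $\eta\le1/\pi(d)\le\beta$, Theorem 8.1 applies, and $\rho_0=1-\eta^3$.

In case 1, the rounding of Lemma 6.1 writes $\Phi(s,s)$ as a nonnegative combination of cut values. Hence $\Phi(s,s)\ge0$ for every $s$, and part 2 of Theorem 8.1 gives $\delta_Q=1$.

In case 2, the value $\delta:=\eta^2/(\beta^2\mu)$ satisfies $\delta\le\mu/(3d)$ and $\delta\le\pi(d)\eta^2$. Part 3 of Theorem 8.1 gives the destabilizing timing. ∎

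## 9 Examples

**Synchronized and individual timing:** Take

$$H=\frac18\begin{bmatrix}9&-1\\-1&9\end{bmatrix}$$

and the controller (9). If the two actuators always switch together, then $\Phi(s,s)=0$. By Theorem 8.1, the loop is then stable for all deviations below half a period, even with individually timed sensors. However, $\operatorname{cut}_H(\{1\})=-\frac18$. For small $\eta$, a constant skew of order $\eta^2$ between the two sensor-actuator pairs destabilizes the loop. Even for this fixed plant, stability under synchronized timing therefore implies no controller-independent tolerance to skew.

**Comparison with norm bounding:** The test of [GRU20] requires the norms of $A_0$ and of all deviation terms, induced by one quadratic form, to sum to less than $1$. Consider $\dot x_{\mathrm p}=u$, $y=x_{\mathrm p}$, $u^+=-\hat y/8$, $\hat y^+=y$, whose nonzero nominal poles equal $\frac12$. Add a disconnected controller state with pole $\rho_0\in(\frac12,1)$. This does not change $\delta_Q$.

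The sensor-actuator term of [GRU20] has rank at most one and trace $-\max\{t-s,0\}/8$. Its induced norm is thus at least $\max\{t-s,0\}/8$, while that of $A_0$ is at least $\rho_0$. So that test certifies at most $\delta=4(1-\rho_0)$, whichever quadratic form is chosen. It admits no guarantee with an exponent below $1$.

## 10 Conclusion

For integrator plants with equal, symmetric windows, we determined how the unavoidable pessimism of scalable timing analysis depends on the nominal stability reserve. A small-gain test certifies the fraction $(1-\rho_0)^{2/3}$ of the quadratic jitter margin, up to a polynomial factor in the dimensions. Unless P = NP, no polynomial-time method improves the exponent. The obstruction comes from the sensor-actuator terms, which turn the assignment of channels to two clocks into a cut problem.

The lower bound holds for any class of linear plants that contains the integrators. The guarantee is proved only for integrator plants, it is relative to $\delta_Q$ rather than $\delta_*$, and its dimension factor has not been optimized. The optimal exponent for general plants remains open.
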